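# Instance-Optimal Common Neighborhood Estimation under Edge Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two vertices on one layer of a bipartite graph divide the other layer into four regions: the common neighbors, the exclusive neighbors of each vertex, and the rest. Under edge local differential privacy (edge LDP), existing multiple-round estimators of the common neighbor count have a loss governed by the two degrees. We ask what the best possible loss is *for each individual pair of vertices*. The answer is the size $m$ of the **second smallest region**.

We give an unbiased two-round algorithm that needs no knowledge of $m$ and has expected L2 loss $O(m/\varepsilon^2+1/\varepsilon^4)$. Conversely, for every choice of the four region sizes, every unbiased protocol has loss $\Omega(m/\varepsilon^2)$. This holds for any number of rounds, even if all vertices take part, and a local version holds for biased protocols. In particular, privately distinguishing disjoint neighborhoods of size $d$ from overlapping ones needs an overlap of order $\sqrt d/\varepsilon$, even among only $3d$ candidates. For fixed $\varepsilon$, the characterization extends to every statistic that sums a function of two edge labels.

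## 1 Introduction

Common neighbor counts underlie similarity search, projection and biclique counting in bipartite graphs. He, Wang, Zhang, Lin and Zhang [1] studied how to estimate the count $\mathcal C_2(u,w)$ of two query vertices under edge LDP. Their algorithms improve by shrinking the pool of candidate vertices that contribute noise. The pool of `OneR` is the entire opposite layer, and the pool of `MultiR-SS` is the neighborhood of one query vertex. `MultiR-DS` adapts to the query pair, and for fixed $\varepsilon$ its loss is of order $\min(d_u,d_w)$.

This raises a question that worst-case analysis does not answer. How small can the pool be made for a given pair? Pairs with the same degrees may be nearly identical, nested, or disjoint, and it is not clear which of these are easy.

We show that the optimal pool is the union of the two smallest regions of the Venn diagram of the two neighborhoods. Nearly identical neighborhoods have two small regions, so they are easy however large the degrees are. Disjoint or nested neighborhoods may have only one small region, and this does not help.

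**Challenges.** There are three obstacles.

- *Challenge 1.* The best pool may be a set, such as the symmetric difference, that neither query vertex knows. Which pool is best also depends on the count being estimated.
- *Challenge 2.* The classical two-party lower bounds [2, 3] draw the two neighborhoods independently. Independent dense sets overlap in a constant fraction of the candidates, so these bounds do not reach dense disjoint pairs.
- *Challenge 3.* Each vertex on the opposite layer knows whether it is a common neighbor, and it may speak too. A two-party lower bound therefore does not suffice.

**Our approaches.** For Challenge 1, both query vertices compute with the *same* noisy edges. The noise outside the pool then cancels when the curator adds their reports. The same device estimates the size of each pool.

For Challenges 2 and 3, we bound the sensitivity of the transcript to a region that the input distribution never visits. We reveal the edges of a random set of vertices, which makes the pairwise posterior interactions small in mean square. Up to terms quadratic in these interactions, the cross terms in the squared sensitivity equal minus the covariances of actual random variables. Nonnegativity of variance then bounds their sum.

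**Contributions.** Throughout, $0<\varepsilon\le 1$.

- We give an unbiased two-round algorithm, `MultiR-Venn`, with loss $O(m/\varepsilon^2+1/\varepsilon^4)$ (Theorems 1 and 2).
- We prove a lower bound at every Venn diagram (Theorems 4 and 5). It matches the algorithm up to an absolute constant when $m\gtrsim1/\varepsilon^2$. This is the main result.
- We determine the gap needed to test disjointness and containment (Corollary 1).
- For edge-labeled graphs and fixed $\varepsilon$, we determine the optimal loss of every statistic $\sum_vF(x_v,y_v)$ at every contingency table (Theorems 3 and 5).

## 2 Preliminary

| Notation | Definition |
|---|---|
| $x,y$ | the neighbor lists of $u$ and $w$ |
| $z_v=(x_v,y_v)$ | the cell of the opposite-layer vertex $v$ |
| $N$ | the table of cell counts |
| $m(N)$, $\tau_F(N)$ | the second smallest count, and its analogue for labels |
| $Q_N$, $R(N)$ | the transcript law and expected L2 loss at table $N$ |
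| $[z]$ | the unit vector at the cell $z$ |

### 2.1 Problem definition

Let $u,w$ lie on one layer of a bipartite graph whose opposite layer has $n\ge1$ vertices. Their neighbor lists are $x,y\in\{0,1\}^n$, and $\mathcal C_2(u,w)=\sum_vx_vy_v$. All other edges are fixed arbitrarily.

We also allow edge labels, such as ratings. Then $x\in A^n$ and $y\in B^n$ for finite sets $A,B$, and the target is $\sum_vF(x_v,y_v)$ for a fixed $F:A\times B\to\mathbb R$. Common neighbors are the case $A=B=\{0,1\}$ and $F(a,b)=ab$.

**Definition 1 (Table).** A *cell* is an element of $A\times B$. The *table* of $(x,y)$ is $N_{ab}=|\{v:z_v=(a,b)\}|$, so the target is $\langle F,N\rangle$. In the binary case, $m(N)$ is the second smallest of $N_{11},N_{10},N_{01},N_{00}$, counted with multiplicity.

**Definition 2 (Bottleneck).** Regard the cells as the edges of the complete bipartite graph on $A\sqcup B$. A simple cycle is *unbalanced* if the alternating sum of $F$ around it is nonzero. Let $\tau_F(N)$ be the maximum, over unbalanced cycles, of the second smallest entry of $N$ on the cycle. It is $0$ if there is no such cycle.

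For common neighbors there is exactly one cycle. It is unbalanced, so $\tau_F=m$.

**Definition 3 (Interactive $\varepsilon$-edge LDP).** A protocol has finitely many steps. At each step, one vertex publishes a message computed from its neighbor list, its private coins and the transcript so far. The transcript determines who speaks, and it includes the public coins and the output. For a vertex and a transcript $t$, consider the product of the conditional probabilities of that vertex's messages in $t$. The protocol satisfies $\varepsilon$-edge LDP if this product changes by a factor of at most $e^\varepsilon$ when one entry of the vertex's list changes.

This covers all protocols built by sequential composition. Grouping the factors by vertex gives

$$P(t\mid z)=f_t(x)\,g_t(y)\prod_v h_{v,t}(z_v).\tag{1}$$

Each edge has two endpoints, so

$$P(t\mid z)\le e^{4\varepsilon}P(t\mid z')\quad\text{if } z,z' \text{ differ at one vertex } v.\tag{2}$$

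Our lower bounds use only (1) and (2). For continuous messages, probabilities are densities and sums over $t$ are integrals.

**Definition 4 (Loss at a table).** Draw $(x,y)$ uniformly among the inputs with table $N$. We write $Q_N$ for the law of the transcript and $R(N)$ for the expected squared error of the output. A protocol is *unbiased* if its output has the correct mean on every input.

If an algorithm treats the opposite-layer vertices symmetrically, as ours and those of [1] do, then $R(N)$ is its loss on each input with table $N$.

**Problem Statement.** Find a single $\varepsilon$-edge LDP algorithm whose loss $R(N)$ is optimal, up to a constant factor, at all tables simultaneously.

### 2.2 Warm up

**Randomized response.** With budget $\varepsilon_1$, a bit is flipped with probability $p_0=1/(1+e^{\varepsilon_1})$. If $x'_v$ is the reported bit, then $\phi_v=(x'_v-p_0)/(1-2p_0)$ satisfies

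$$\mathbb E\phi_v=x_v,\qquad \operatorname{Var}\phi_v=\sigma^2:=\frac{p_0(1-p_0)}{(1-2p_0)^2},\qquad|\phi_v|\le\Delta:=\frac{1-p_0}{1-2p_0}.$$

For $\varepsilon_1\le1$ we have $\sigma^2=\Theta(\varepsilon_1^{-2})$ and $\Delta=\Theta(\varepsilon_1^{-1})$. We write $\psi_v$ for the corresponding estimate of $y_v$.

**The Laplace mechanism.** Suppose one entry of a list can change a quantity by at most $\Delta'$. Releasing it with $\mathrm{Lap}(\Delta'/\varepsilon_2)$ noise costs budget $\varepsilon_2$ [4].

**The estimators of [1].** `MultiR-SS` releases $\sum_vx_v\psi_v$ with Laplace noise. `MultiR-DS` takes a weighted average of this and the analogous release of $\sum_vy_v\phi_v$. Whatever the weight, its loss is at least $\sigma^2\min(d_u,d_w)/2$.

We always have $m\le\min(d_u,d_w)$, since each degree is a sum of two entries of $N$.

## 3 A two-round approach

### 3.1 An unbiased estimator for each pair of cells

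For each of the six pairs of binary cells, there is an affine function $\lambda$ that equals $\pm1$ on the pair and $0$ on the other two cells. In each case $ab=\lambda\mu+\nu$ on $\{0,1\}^2$, with $\mu$ and $\nu$ affine:

| Pool | $\lambda(a,b)$ | $\mu(a,b)$ | $\nu(a,b)$ |
|---|---|---|---|
| $11,\ 10$ | $a$ | $b$ | $0$ |
| $11,\ 01$ | $b$ | $a$ | $0$ |
| $01,\ 00$ | $a-1$ | $b$ | $b$ |
| $10,\ 00$ | $b-1$ | $a$ | $a$ |
| $10,\ 01$ | $a-b$ | $b$ | $b$ |
| $11,\ 00$ | $a+b-1$ | $b$ | $0$ |

Let $M_\lambda=\sum_v\lambda(z_v)^2$ be the size of the pool, and define

$$\mathrm{Est}(\lambda,\mu,\nu)=\sum_v\big(\lambda(x_v,y_v)\,\mu(\phi_v,\psi_v)+\nu(x_v,y_v)\big).\tag{3}$$

The first two rows give the single-source estimators of [1].

Because $\lambda$ and $\nu$ are affine, (3) is the sum of three parts: a linear function of $x$, a linear function of $y$, and a constant. All coefficients are public once the noisy edges are published. Hence $u$ and $w$ can each release their own part, although neither may know the pool.

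Because $\mu$ is affine, (3) has mean $\sum_v(\lambda\mu+\nu)(z_v)$. So $\mathrm{Est}(\lambda,\mu,\nu)$ is unbiased for $\mathcal C_2(u,w)$, and $\mathrm{Est}(\lambda,\lambda,0)$ is unbiased for $M_\lambda$. The summands are independent, and only those in the pool are random. Both estimators therefore have variance at most $2\sigma^2M_\lambda$.

**Example 1.** The fifth row gives $\sum_vx_v\psi_v+\sum_vy_v(1-\psi_v)$. Here $w$ applies the single-source estimator to its *own* noisy list and reports a correction. The total error is $\sum_v(x_v-y_v)(\psi_v-y_v)$, to which the common neighbors contribute nothing.

### 3.2 Choosing the estimator

> **Algorithm 1: `MultiR-Venn`**
>
> *Round 1.* Each of $u,w$ publishes two independent randomized responses of its list, each with budget $\varepsilon/4$.
>
> *Round 2.* For each of the six rows, $u$ and $w$ release their parts of $\mathrm{Est}(\lambda,\lambda,0)$ on the first copy and of $\mathrm{Est}(\lambda,\mu,\nu)$ on the second copy. Each release has independent $\mathrm{Lap}(24(2\Delta+2)/\varepsilon)$ noise.
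>
> *Curator side.* Add up the parts to obtain $\widehat M_\lambda$ and $\widehat C_\lambda$, respectively. Let $\hat\lambda$ minimize $\widehat M_\lambda$, and return $\widehat C_{\hat\lambda}$.

**Theoretical analysis for `MultiR-Venn`.** The time and communication costs are $O(n)$. The following lemma bounds the price of choosing the pool from noisy data.

**Lemma 1.** *Let $M_1,\dots,M_k\ge0$ have unbiased estimates with $\operatorname{Var}\widehat M_j\le K\eta(M_j+\eta)$, where $\eta>0$. If $\hat\jmath$ minimizes $\widehat M_j$, then $\mathbb EM_{\hat\jmath}\le2\min_jM_j+(1+32Kk)\eta$.*

*Proof.* Say $M_1$ is smallest, and consider $j$ with $M_j>2M_1+\eta$. The difference $\widehat M_j-\widehat M_1$ has mean at least $M_j/2$ and variance at most $2K\eta(M_j+M_1+2\eta)\le8K\eta M_j$. By Chebyshev's inequality, $M_j\Pr(\hat\jmath=j)\le32K\eta$. All other indices together contribute at most $2M_1+\eta$. ∎

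**Theorem 1.** *`MultiR-Venn` is unbiased. On every input with table $N$, its expected L2 loss is $O(m(N)/\varepsilon^2+1/\varepsilon^4)$.*

*Proof.* Including the Laplace noise, $\widehat M_\lambda$ and $\widehat C_\lambda$ have variance $O(\varepsilon^{-2}(M_\lambda+\varepsilon^{-2}))$. On a fixed input, $\hat\lambda$ is independent of all the $\widehat C_\lambda$. So the output is unbiased and has loss $O(\varepsilon^{-2}(\mathbb EM_{\hat\lambda}+\varepsilon^{-2}))$. The two smallest cells form a pool of size at most $2m(N)$. Apply Lemma 1 with $\eta=\varepsilon^{-2}$. ∎

**Theorem 2.** *`MultiR-Venn` satisfies $\varepsilon$-edge LDP.*

*Proof.* Round 1 costs each query vertex $\varepsilon/2$. Given the noisy edges, each of its twelve later releases is linear in its list, with coefficients at most $2\Delta+2$ in absolute value. Each release thus costs $\varepsilon/24$. ∎

### 3.3 An estimator for edge-labeled graphs

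**Theorem 3.** *For every $F$ and $\varepsilon$, there is an unbiased two-round $\varepsilon$-edge LDP algorithm with loss $O_{F,\varepsilon}(\tau_F(N)+1)$ on every input with table $N$.*

*Proof.* Given a partition of $A\sqcup B$, call a cell $(a,b)$ *crossing* if $a$ and $b$ lie in different parts. Call the partition *admissible* if there are functions $F_A,F_B$ such that $F'(a,b)=F(a,b)-F_A(a)-F_B(b)$ vanishes on all non-crossing cells. Let $M$ be the number of vertices in crossing cells.

Some admissible partition has $M\le|A||B|\tau_F(N)$. To see this, take the connected components of the graph formed by the cells with $N_{ab}>\tau_F(N)$. Every crossing cell has count at most $\tau_F(N)$. Choose $F_A,F_B$ so that $F'$ vanishes on a spanning forest of this graph. Any other non-crossing cell closes a cycle with the forest, and the second smallest count on that cycle exceeds $\tau_F(N)$. The cycle is therefore balanced, so $F'$ vanishes on this cell too.

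In round 1, both query vertices apply randomized response to the indicator vectors of their labels, with budget $\varepsilon/8$ per bit. They do so twice, at a total cost of $\varepsilon/2$ each. Each copy gives bounded unbiased estimates $\phi_v(a)$ of $\mathbf 1[x_v=a]$ and $\psi_v(b)$ of $\mathbf 1[y_v=b]$.

For each admissible partition, number the parts and set $\lambda(a,b)=\mathrm{part}(a)-\mathrm{part}(b)$. For any $\Phi$ supported on crossing cells,

$$\sum_v\lambda(x_v,y_v)\sum_{(a,b)\text{ crossing}}\frac{\Phi(a,b)}{\lambda(a,b)}\,\phi_v(a)\psi_v(b)$$

has mean $\langle\Phi,N\rangle$ and variance $O(M)$. It splits into a part for $u$ and a part for $w$, each of sensitivity $O(1)$.

On the first copy, take $\Phi$ to be the indicator of the crossing cells. This estimates $M$. On the second copy, take $\Phi=F'$ and add $\sum_vF_A(x_v)$ and $\sum_vF_B(y_v)$ to the two parts. This estimates $\langle F,N\rangle$. Release these $O(1)$ numbers with the remaining budget, and select a partition by Lemma 1, as in Theorem 1. ∎

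## 4 Lower bounds for multiple-round approaches

Fix a simple cycle through the labels $a_0,b_0,a_1,b_1,\dots,a_r,b_r$, where $r\ge1$. Its *path cells* are

$$c_0=(a_0,b_0),\quad c_1=(a_1,b_0),\quad c_2=(a_1,b_1),\quad\dots,\quad c_{2r}=(a_r,b_r),$$

and its *closing cell* is $c_*=(a_0,b_r)$. Put

$$\delta=[c_*]-[c_0]+[c_1]-\dots-[c_{2r}].$$

The row and column sums of $\delta$ are zero, so adding $\delta$ to a table preserves both degrees. In this section, implicit constants depend only on $r$ unless stated otherwise.

**Example 2.** For disjoint neighborhoods, take $r=1$, path cells $10,00,01$ and closing cell $11$. Adding $\delta$ creates one common neighbor.

Our goal is to show that $Q_N$ and $Q_{N+\delta}$ are close whenever the path cells are large, even if the closing cell is empty. Sections 4.1–4.3 treat random inputs, and Section 4.4 returns to fixed tables.

### 4.1 The interaction of two coordinates

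Let $\mathcal Z=\{a_0,\dots,a_r\}\times\{b_0,\dots,b_r\}$. Let $P(t\mid z)$, for $z\in\mathcal Z^s$, be any family of distributions of the form (1). Assume that changing one coordinate of $z$ changes $P(t\mid z)$ by a factor of at most $e^\gamma$, where $\gamma\le4(2r+1)$. After discarding impossible transcripts, all these probabilities are positive.

For $l=1,\dots,2r$, *link* $l$ is the pair $\{c_{l-1},c_l\}$, and $\partial_l=[c_l]-[c_{l-1}]$. Odd links change only the first label and even links only the second. Hence every vector $\alpha\in\mathbb R^{\mathcal Z}$ with sum zero has the same row and column sums as a unique combination $\sum_l\xi_l(\alpha)\partial_l$. The maps $\xi_l$ are linear, and $\xi_l(\delta)=0$.

**The random input.** Independently for each $i\le s$, choose a uniform link $l_i$ and a uniform sign $S_i$. Set $Z_i=c_{l_i}$ if $S_i=1$, and $Z_i=c_{l_i-1}$ otherwise. Draw $T$ from $P(\cdot\mid Z)$.

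**Side information.** Independently, *pin* each coordinate with probability $\theta$. Let $W_i=(l_i,S_i)$ if $i$ is pinned, and $W_i=l_i$ otherwise. Let $\omega_i$ be the law of $Z_i$ given $W_i$. It is either a point mass or uniform on a link.

Fix $i\ne j$, a transcript $t$, and the side information $W_{-ij}$ of all other coordinates. For *all* $z,z'\in\mathcal Z$, let $\Lambda(z,z')$ be the probability of $t$ when coordinates $i,j$ are set to $z,z'$ and each other coordinate $k$ is drawn from $\omega_k$. Extend $\Lambda$ bilinearly to vectors. For vectors $\alpha,\beta$ with sum zero, define

$$J(\alpha,\beta)=\sum_{z,z'}\alpha(z)\beta(z')\ln\Lambda(z,z'),\qquad \rho=\rho_{ij}=\max_{l,l'}|J(\partial_l,\partial_{l'})|\le2\gamma .$$

**Lemma 2.** $J(\alpha,\beta)=\sum_{l,l'}\xi_l(\alpha)\,\xi_{l'}(\beta)\,J(\partial_l,\partial_{l'})$.

*Proof.* Each function $\omega_kh_{k,t}$ is supported in one row or one column. It is therefore a function of $x_k$ times a function of $y_k$. Summing (1) over the coordinates $k\ne i,j$ gives

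$$\Lambda\big((a,b),(a',b')\big)=\bar f(a,a')\,\bar g(b,b')\,h_{i,t}(a,b)\,h_{j,t}(a',b')$$

for positive functions $\bar f,\bar g$. The last two factors contribute nothing to $J$, because $\alpha$ and $\beta$ sum to zero. The contribution of the first two depends only on the row and column sums of $\alpha$ and $\beta$. ∎

This is the only place in Sections 4.1–4.3 that uses (1), and it is the step that fails for a trusted curator.

Now put

$$\Lambda_0=\Lambda(c_0,c_0),\qquad p(z)=\Lambda(z,c_0)/\Lambda_0,\qquad q(z')=\Lambda(c_0,z')/\Lambda_0.$$

The values of $p$ and $q$ lie in $[e^{-\gamma},e^\gamma]$, and every entry of $\Lambda$ is $\Theta(\Lambda_0)$. By the definition of $J$,

$$\Lambda(z,z')=\Lambda_0\,p(z)\,q(z')\exp J\big([z]-[c_0],\,[z']-[c_0]\big),\tag{4}$$

and the exponent is $O(\rho)$ by Lemma 2. For probability vectors $\omega,\omega'$, define

$$K_{\omega,\omega'}(\alpha,\beta)=\Lambda(\alpha,\beta)-\frac{\Lambda(\alpha,\omega')\Lambda(\omega,\beta)}{\Lambda(\omega,\omega')},\qquad \Pi_{p,\omega}\alpha=p\cdot\Big(\alpha-\frac{\langle\alpha,p\rangle}{\langle\omega,p\rangle}\,\omega\Big).$$

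The product with $p$ is entrywise, so $\Pi_{p,\omega}\alpha$ has sum zero.

**Lemma 3.** *If $\alpha,\beta$ have entries $O(1)$, then*

$$K_{\omega,\omega'}(\alpha,\beta)=\Lambda_0\big(J(\Pi_{p,\omega}\alpha,\ \Pi_{q,\omega'}\beta)+O(\rho^2)\big).$$

*Proof.* Neither $K$ nor the vectors $\Pi_{p,\omega}\alpha,\Pi_{q,\omega'}\beta$ change when we subtract a multiple of $\omega$ from $\alpha$ or a multiple of $\omega'$ from $\beta$. So we may assume $\langle\alpha,p\rangle=\langle\beta,q\rangle=0$, with entries still $O(1)$.

Expand the exponential in (4). The constant term contributes nothing to $\Lambda(\alpha,\beta)$, $\Lambda(\alpha,\omega')$ or $\Lambda(\omega,\beta)$. The first of these therefore equals $\Lambda_0(J(p\cdot\alpha,\,q\cdot\beta)+O(\rho^2))$, and the other two are $O(\Lambda_0\rho)$. Finally, $\Lambda(\omega,\omega')=\Theta(\Lambda_0)$. ∎

### 4.2 Making the interactions small

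We regard $\rho_{ij}$ as a random variable determined by $(T,W_{-ij})$. The next lemma adapts the pinning argument of [5, 6].

**Lemma 4.** *For some $\theta\in[0,1/2]$, we have $\sum_{i\ne j}\mathbb E\rho_{ij}^2=O(\gamma^2s)$.*

*Proof.* Let $V_i(\theta)=\mathbb E\big[\mathbb E[S_i\mid T,l_i,W_{-i}]^2\big]$. The posterior odds of $S_i$ lie in $[e^{-\gamma},e^\gamma]$, so $0\le V_i\le\gamma^2$.

The derivative of $V_i$ is the sum, over $j\neq i$, of the expected gain from pinning $j$. With $\mathcal G_{ij}=(T,l_i,l_j,W_{-ij})$, this gives

$$V_i'(\theta)=\sum_{j\ne i}\mathbb E\operatorname{Var}\big(\mathbb E[S_i\mid\mathcal G_{ij},S_j]\ \big|\ \mathcal G_{ij}\big)\ \ge\ \sum_{j\ne i}\mathbb E\big[\operatorname{Cov}(S_i,S_j\mid\mathcal G_{ij})^2\big].$$

The inequality is Cauchy–Schwarz, using $\operatorname{Var}(S_j\mid\mathcal G_{ij})\le1$.

Given $\mathcal G_{ij}$, the four probabilities $\pi_{\pm\pm}$ of $(S_i,S_j)$ are proportional to four entries of $\Lambda$, so each is $\Omega(1)$. The covariance equals

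$$4(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})=4\pi_{+-}\pi_{-+}\big(e^{J(\partial_{l_i},\partial_{l_j})}-1\big),$$

and its absolute value is $\Omega(|J(\partial_{l_i},\partial_{l_j})|)$. Given $(T,W_{-ij})$, each value of $(l_i,l_j)$ has probability at least $e^{-2\gamma}/(2r)^2$. Hence $V_i'(\theta)=\Omega\big(\sum_{j\ne i}\mathbb E\rho_{ij}^2\big)$. Sum over $i$ and integrate over $\theta\in[0,1/2]$. ∎

We fix this $\theta$ from now on.

### 4.3 The sensitivity to an empty cell

Let $P(t)$ be the law of $T$. For a vector $\alpha$, let $P^{i\leftarrow\alpha}(t)$ be the expression for $P(t)$ with the law of $Z_i$ replaced by $\alpha$. Likewise, let $P^{i\leftarrow\alpha}(t\mid W)$ be $P(t\mid W)$ with $\omega_i$ replaced by $\alpha$. Both are linear in $\alpha$.

**Lemma 5.** *Let $D(t)=\sum_iP^{i\leftarrow\delta}(t)$. Then $\sum_tD(t)^2/P(t)=O(\gamma^2s)$.*

*Proof.* Put $D_i=P^{i\leftarrow\delta}(T\mid W)/P(T\mid W)$. Then $D(T)/P(T)=\mathbb E[\sum_iD_i\mid T]$, so by Jensen's inequality it suffices to bound $\mathbb E(\sum_iD_i)^2$. Since $\delta$ sums to zero, $|D_i|\le\|\delta\|_1(e^\gamma-1)=O(\gamma)$. The diagonal terms thus contribute $O(\gamma^2s)$.

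*Step 1: expanding a cross term.* Fix $i\ne j$. For all $z,z'$ we have $\sum_t\Lambda(z,z')=1$, so $\sum_t\Lambda(\delta,\delta)=0$. Write $\mathbb E_W$ for expectation under the prior law of $W$. Since $P(t\mid W)=\Lambda(\omega_i,\omega_j)$,

$$\mathbb E D_iD_j=\mathbb E_W\sum_t\frac{\Lambda(\delta,\omega_j)\Lambda(\omega_i,\delta)}{\Lambda(\omega_i,\omega_j)}=-\mathbb E_W\sum_tK_{\omega_i,\omega_j}(\delta,\delta).$$

For $p\in[e^{-\gamma},e^\gamma]^{\mathcal Z}$, define $\zeta_l(p)=\xi_l\big(\mathbb E_{W_i}\Pi_{p,\omega_i}\delta\big)$. This function is the same for all $i$ and is $O(1)$-Lipschitz. At $p\equiv1$ it equals $\xi_l(\delta)=0$. Hence $\zeta_l(p)=O(\gamma)$.

Under the prior, $W_i$, $W_j$ and $W_{-ij}$ are independent. The quantities $\Lambda_0,p,q,J,\rho$ depend only on $(t,W_{-ij})$, and $\Lambda_0=\Theta(P(t\mid W_{-ij}))$. Apply Lemma 3, average over $W_i$ and $W_j$, and then apply Lemma 2. This gives

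$$\mathbb ED_iD_j=-I_{ij}+O(\mathbb E\rho_{ij}^2),\qquad I_{ij}:=\mathbb E_{W_{-ij}}\sum_t\Lambda_0\sum_{l,l'}\zeta_l(p)\,\zeta_{l'}(q)\,J(\partial_l,\partial_{l'}).\tag{5}$$

*Step 2: realizing $I_{ij}$ as a covariance.* If $\omega$ is uniform on link $l$, direct calculation gives

$$\Pi_{p,\omega}\partial_l=H_l(p)\,\partial_l,\qquad H_l(p)=\frac{2p(c_l)p(c_{l-1})}{p(c_l)+p(c_{l-1})}.$$

Let $\eta=(1-\theta)/(2r)\ge1/(4r)$ be the probability that a coordinate is unpinned and has a given link. Put $\kappa_l(p)=\zeta_l(p)/(\eta H_l(p))$. This function is also $O(1)$-Lipschitz and $O(\gamma)$. Define

$$p_i(z)=\frac{P^{i\leftarrow[z]}(T\mid W)}{P^{i\leftarrow[c_0]}(T\mid W)},\qquad Y_i=\begin{cases}2\kappa_{l_i}(p_i)\,S_i&\text{if } i \text{ is unpinned},\\0&\text{if } i\text{ is pinned}.\end{cases}$$

Then $|Y_i|=O(\gamma)$, and the coefficient of $S_i$ is determined by $(T,W)$. The definition of $Y_i$ does not refer to $j$. For each pair $i\neq j$, however, (4) gives

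$$p_i(z)=\frac{\Lambda([z],\omega_j)}{\Lambda([c_0],\omega_j)}=p(z)+O(\rho),\qquad\text{and likewise}\qquad p_j=q+O(\rho).$$

Suppose that $i,j$ are unpinned, with links $l,l'$. Given $(t,W)$, the pair $(Z_i,Z_j)$ has law $\omega_i(z)\omega_j(z')\Lambda(z,z')/\Lambda(\omega_i,\omega_j)$. Therefore

$$P(t\mid W)\operatorname{Cov}(S_i,S_j\mid t,W)=\tfrac14K_{\omega_i,\omega_j}(\partial_l,\partial_{l'}).$$

By Lemma 3,

$$\begin{aligned}P(t\mid W)\operatorname{Cov}(Y_i,Y_j\mid t,W)&=\kappa_l(p_i)\,\kappa_{l'}(p_j)\,\Lambda_0\big(H_l(p)H_{l'}(q)J(\partial_l,\partial_{l'})+O(\rho^2)\big)\\&=\Lambda_0\big(\eta^{-2}\zeta_l(p)\,\zeta_{l'}(q)\,J(\partial_l,\partial_{l'})+O(\rho^2)\big).\end{aligned}$$

In the second line we replaced $p_i,p_j$ by $p,q$. This changes the coefficient by $O(\rho)$, and the coefficient multiplies a term of size $O(\Lambda_0\rho)$.

Each pair $(l,l')$ occurs unpinned with prior probability $\eta^2$, and the covariance is zero if $i$ or $j$ is pinned. Summing over $t$ and averaging over $W$ gives

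$$\mathbb E\operatorname{Cov}(Y_i,Y_j\mid T,W)=I_{ij}+O(\mathbb E\rho_{ij}^2).\tag{6}$$

*Step 3: positivity.* Since $\operatorname{Var}(\sum_iY_i\mid T,W)\ge0$,

$$-\sum_{i\ne j}\operatorname{Cov}(Y_i,Y_j\mid T,W)\le\sum_i\operatorname{Var}(Y_i\mid T,W)=O(\gamma^2s).$$

Together with (5), (6) and Lemma 4, this shows that $\sum_{i\ne j}\mathbb ED_iD_j\le O(\gamma^2s)$. ∎

### 4.4 From random inputs to a fixed table

Write $\chi^2(Q'\|Q)=\sum_t(Q'(t)-Q(t))^2/Q(t)$.

**Theorem 4.** *Let $N$ be a table in which every path cell has count at least $s$, for an integer $s\ge1$. Every $\varepsilon$-edge LDP protocol satisfies*

$$\chi^2(Q_{N+\delta}\,\|\,Q_N)=O(\varepsilon^2/s).$$

*Proof.* We encode $z\in\mathcal Z^s$ as an input. A coordinate with value $(a_j,b_k)$ becomes a block of $2r+1$ opposite-layer vertices. One vertex receives the cell $(a_j,b_k)$. For each $o=1,\dots,r$, there are two more vertices:

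- one receives $c_{2o-2}$ if $j\ge o$, and $c_{2o-1}$ otherwise;
- the other receives $c_{2o-1}$ if $k\ge o$, and $c_{2o}$ otherwise.

The first labels in the block depend only on $a_j$, and the second labels only on $b_k$.

If the coordinate is a path cell $c_l$, the $2r$ extra vertices receive $c_0,\dots,c_{l-1},c_{l+1},\dots,c_{2r}$. The block then contains each path cell exactly once, whatever $l$ is. If the coordinate is $c_*$, the block contains $c_*$ once, each odd path cell twice, and no even path cell. Its table is then the previous one plus $\delta$.

Give the remaining $n-(2r+1)s$ vertices fixed cells, so that the whole table is $N$ when all coordinates are path cells. Permute the $n$ positions by a uniformly random $\varsigma$, run the protocol, and record $(\varsigma,t)$. The resulting family $P(\varsigma,t\mid z)$ has the form (1) in the coordinates of $z$. By (2), it meets the assumptions of Section 4.1 with $\gamma=4(2r+1)\varepsilon$.

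The coefficients of $\delta$ on the path cells sum to $-1$. Hence

$$\sum_\varsigma P(\varsigma,t)=Q_N(t),\qquad\sum_\varsigma D(\varsigma,t)=s\,\big(Q_{N+\delta}(t)-Q_N(t)\big).$$

By Cauchy–Schwarz and Lemma 5,

$$s^2\chi^2(Q_{N+\delta}\|Q_N)\le\sum_{\varsigma,t}\frac{D(\varsigma,t)^2}{P(\varsigma,t)}=O(\varepsilon^2s).\qquad∎$$

The Hellinger distance $\|\sqrt{Q'}-\sqrt Q\|_2$ is a metric. It is at least the total variation distance and at most $\sqrt{\chi^2(Q'\|Q)}$. For an integer $1\le k\le s/2$, all of $N,N+\delta,\dots,N+k\delta$ have path counts at least $s/2$. Applying Theorem 4 to each step gives

$$\mathrm{TV}(Q_N,Q_{N+k\delta})=O(k\varepsilon/\sqrt s).\tag{7}$$

### 4.5 Instance optimality

**Theorem 5.** *Let $F$ be nonconstant. There are $c,C>0$, depending only on $F$, such that the following hold for every table $N$, with $\tau=\tau_F(N)$.*

1. *Every unbiased $\varepsilon$-edge LDP protocol has $R(N)\ge c(\tau+1)/\varepsilon^2$.*
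2. *If $\tau\ge C/\varepsilon^2$, there is a table $N'$ with the same row and column sums as $N$, with $\|N'-N\|_\infty\le\sqrt\tau/\varepsilon$ and $\tau/2\le\tau_F(N')\le3\tau/2$, such that every $\varepsilon$-edge LDP protocol has*
$$\max\{R(N),R(N')\}\ge c\,\tau/\varepsilon^2.$$

*For common neighbors, $\tau=m(N)$ and the constants are absolute.*

*Proof.* If $\tau\ge1$, take an unbalanced cycle attaining $\tau$, and let its smallest cell be the closing cell. Then all path cells have count at least $\tau$, and $\langle F,\delta\rangle\ne0$.

For part 1, let $\hat f$ be the output. For any table $N''$ on $n$ vertices, unbiasedness and Cauchy–Schwarz give

$$\langle F,N''-N\rangle^2=\Big(\sum_t\big(\hat f(t)-\langle F,N\rangle\big)\big(Q_{N''}(t)-Q_N(t)\big)\Big)^2\le R(N)\,\chi^2(Q_{N''}\|Q_N).$$

If $\tau\ge1$, take $N''=N+\delta$ and use Theorem 4. If $\tau=0$, obtain $N''$ by moving one vertex to a cell with a different value of $F$. Then $\chi^2\le(e^{4\varepsilon}-1)^2=O(\varepsilon^2)$ by (2).

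For part 2, let $k=\lfloor c'\sqrt\tau/\varepsilon\rfloor$ and $N'=N+k\delta$. Choose $c'\le1$ small and then $C$ large. Then $1\le k\le\tau/2$, and (7) gives $\mathrm{TV}(Q_N,Q_{N'})\le1/2$. Each entry of the table changes by at most $k$, and hence so does $\tau_F$.

The two targets differ by $k|\langle F,\delta\rangle|$, so every output is at least half this far from one of them. Thus

$$R(N)+R(N')\ge\frac{k^2\langle F,\delta\rangle^2}{4}\sum_t\min\{Q_N(t),Q_{N'}(t)\}\ge\frac{k^2\langle F,\delta\rangle^2}{8}.\qquad∎$$

Two tables are necessary in part 2, because a constant output has zero loss at one table. The bound applies even to a protocol designed with knowledge of both tables, so making the degrees public does not help.

**Corollary 1.** *Let $n\ge3d$. An $\varepsilon$-edge LDP protocol that solves either of the following tasks with probability $2/3$ must have $k=\Omega(\min\{d,\sqrt d/\varepsilon\})$.*

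- *Disjointness: given $d_u=d_w=d$, distinguish $N_{11}=0$ from $N_{11}=k$.*
- *Containment: given $d_u=d$ and $d_w=2d$, distinguish $N_{10}=0$ from $N_{10}=k$.*

*Proof.* Take the empty cell as the closing cell. The other three cells have count at least $d$. Success requires total variation distance at least $1/3$, so either $k>d/2$ or (7) gives $k=\Omega(\sqrt d/\varepsilon)$. ∎

For $d\ge1/\varepsilon^2$, Theorem 1 and Chebyshev's inequality show that this bound is tight. They also show that equality is much easier. Given $d_u=d_w$, one can distinguish $x=y$ from $N_{10}=k$ for any $k\ge C/\varepsilon^2$, whatever the degrees.

**Summary of the expected L2 losses.** For common neighbors and fixed $\varepsilon$:

| Algorithm | Expected L2 loss |
|---|---|
| `OneR` [1] | $\Theta(n)$ |
| `MultiR-SS` [1] | $\Theta(d_u+1)$ |
| `MultiR-DS` with optimal weight [1] | $\Theta(\min(d_u,d_w)+1)$ |
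| `MultiR-Venn` | $\Theta(m+1)$ |
| Any unbiased protocol, at any table | $\Omega(m+1)$ |

## 5 Related Work

**Graph analysis under edge LDP.** He et al. [1] introduced the problem and the single-source estimator that Section 3 builds on. Their two-round framework comes from triangle counting [7]. Eden et al. [8] and Chen and Peng [9] prove lower bounds for interactive subgraph counting. Those bounds concern global counts and are worst-case over a class of graphs.

**Two-party differential privacy.** McGregor et al. [2] prove worst-case error $\tilde\Omega(\sqrt n)$ for inner products, and Haitner et al. [3] sharpen this to $\Omega(\sqrt n)$. Both use independent uniform inputs, for which all four cells are large, and both also cover approximate privacy. Chakraborty et al. [10] give minimax rates for correlation estimation. Haghifam et al. [11] prove lower bounds for other private gap problems through information complexity. A direct comparison of information costs does not give Corollary 1. Sampling solves its tasks with $O(n/k)$ bits, while a private protocol may reveal $\Theta(\varepsilon^2n)$ bits.

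**Private distance sketches.** It is known that a small symmetric difference $h$ allows small error. For fixed $\varepsilon$ and a suitably chosen sketch size, Kenthapadi et al. [12] obtain error $\tilde O(\sqrt h)$ under approximate privacy. Pagh and Stausholm [13] obtain $\tilde O(h^{2/3})$ under pure privacy. These one-round sketches correspond to the fifth of our six pools. Since $m\le h$, Theorem 1 gives error $O(\sqrt{h+1})$ under pure privacy without tuning, at the cost of a second round.

**Techniques.** Conditioning on side information that makes the two inputs independent is the device used for set disjointness by Bar-Yossef et al. [14]. Pinning is due to Montanari [5] and Raghavendra and Tan [6]. The two parts of Theorem 5 follow from Theorem 4 by the standard Hammersley–Chapman–Robbins and Le Cam arguments. Duchi and Ruan [15] use two-point local minimax risk in local privacy. To our knowledge, the covariance comparison in Lemma 5 and the characterizations by $m$ and $\tau_F$ are new.

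## 6 Conclusion

Under edge LDP, the difficulty of counting the common neighbors of a pair is set by the second smallest region of its Venn diagram. Two rounds between the query vertices attain this loss on all pairs at once. For fixed $\varepsilon$, further rounds and help from other vertices gain at most a constant factor. For labeled graphs, the same rule holds after maximizing over unbalanced cycles.

The results concern pure privacy with $\varepsilon\le1$. We have not optimized the constants or evaluated the algorithm experimentally. The exact dependence on $\varepsilon$ remains open for $m\ll1/\varepsilon^2$ and for general labels.
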